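# A Short Proof of the MSE Guarantee for the Fused and Accurate Shrinkage Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the mean square error (MSE) guarantee of Gu et al. (2023, Theorem 1) for the Fused and Accurate Shrinkage Tree (FAST). The theorem is false as printed, and its original proof uses "MSE" in two different senses, so we first make the statement precise. When the MSE is the estimation error on the child nodes, weighted by their sizes, we prove all three inequalities of the theorem. The first needs conditions that the original proof uses tacitly. The other two need no extra assumption and hold without the original factor $\log^4 n$. The same proof covers the unweighted error for balanced splits. Its only tools are Jensen's inequality and a union bound. When the MSE is the prediction risk, the claimed rates fail, and we prove a replacement. Counterexamples account for each change to the statement.

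## 1 Introduction

Randomized trials give unbiased but noisy estimates of a heterogeneous treatment effect (HTE). Observational studies give stable estimates that may be confounded. The FAST of Gu et al. (2023) averages the two inside each node of a tree and selects splits by the estimated MSE of that average. Their main theorem has two parts. Part (i) quantifies the gain from fusion at any split. Part (ii) says that the selected splits come within nearly $1/n$ of the oracle splits. The original proof of part (ii), the only one we know, uses truncation, two four-term error decompositions, covering numbers, a deviation inequality from Györfi et al. (2002), and Bernstein's inequality.

Several lines of work bear on this theorem. Combinations of an unbiased and a biased estimator were studied by Green and Strawderman (1991), and Oberst et al. (2022) bounded the worst-case MSE of the plug-in combination. Least squares splits are known to favor very small children (Breiman et al., 1984; Cattaneo et al., 2025) and to converge at the cube-root rate in smooth models (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). Recently, Xu et al. (2026) obtained oracle inequalities for least squares trees through localized Rademacher complexities.

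We do not prove the theorem verbatim, because in that form it is false. The contributions are as follows: (i) we prove its three inequalities for the estimation error, with a sharper rate and without empirical process theory (Theorem 1); (ii) we prove a corrected bound for the prediction risk (Theorem 2); (iii) we show by example that the qualifications in these results cannot be dropped (Section 5).

## 2 Background and motivation

### 2.1 Notations

Let $\boldsymbol X\in[-1,1]^p$ be the covariates, $D$ the binary treatment, $Y$ the outcome and $e$ the propensity score. Write
$$Z=\frac{YD}{e}-\frac{Y(1-D)}{1-e}$$
for the transformed outcome. As in the original proof, we fix the node $Q$ to be split and drop its index. The node contains $n\ge2$ i.i.d. trial pairs $(\boldsymbol X_i,Z_i)$ with law $P$ and, independently, $m$ i.i.d. observational pairs with law $P_O$. We abbreviate $P(\boldsymbol X\in A)$ to $P(A)$.

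**Assumption 1.** *The trial and target populations share the HTE $\tau$, treatment in the trial is randomized given $\boldsymbol X$, and $e$ is bounded away from $0$ and $1$.*

This assumption is used only through its consequence $\mathbb E_P(Z\mid \boldsymbol X)=\tau(\boldsymbol X)$. The largest confounding bias is
$$b_{\max}=\sup_{\boldsymbol x\in Q}\big|\mathbb E_{P_O}(Z\mid \boldsymbol X=\boldsymbol x)-\tau(\boldsymbol x)\big|.$$

### 2.2 Tree-based methods

A split $\theta=(q,c)$ has children $Q\cap\{x_q\le c\}$ and $Q\cap\{x_q>c\}$. We write $A\in\theta$ for a child and $n_A,m_A$ for its two sample sizes. Splits must have $n_A\ge1$ in both children, since the estimators are otherwise undefined. Put
$$\tau_A=\mathbb E_P(Z\mid \boldsymbol X\in A),\qquad v_A=\operatorname{Var}_P(Z\mid \boldsymbol X\in A).$$
The conventional estimator $\hat\tau_u(A)$ is the trial mean of $Z$ in $A$. Given the sample sizes, its MSE for $\tau_A$ is $v_A/n_A$. The conventional split $\hat\theta$ minimizes
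$$\sum_{A\in\theta}\ \sum_{i:\boldsymbol X_i\in A}\{Z_i-\hat\tau_u(A)\}^2.\tag{1}$$

### 2.3 Shrinkage estimation

The observational mean $\hat\tau_b(A)$ has a bias $b_A$, a variance $\sigma_b^2(A)$, and MSE $s_A=b_A^2+\sigma_b^2(A)$. We put $s_A=\sigma_b^2(A)=\infty$ if $m_A=0$. By independence, $w\hat\tau_b+(1-w)\hat\tau_u$ has MSE $w^2s_A+(1-w)^2v_A/n_A$. The minimizer and the minimum are
$$w_A=\frac{v_A}{v_A+n_As_A}\qquad\text{and}\qquad(1-w_A)\frac{v_A}{n_A}.\tag{2}$$

In practice, FAST uses the plug-in weight $\hat w_A=\hat\sigma_A^2/(\hat\sigma_A^2+\hat b_A^2)$. Here $\hat b_A=\hat\tau_b(A)-\hat\tau_u(A)$, and $\hat\sigma_A^2$ is the usual unbiased estimator of $v_A/n_A$. Any weight whose formula is undefined is set to zero. By the AM–GM inequality, the plug-in estimator $\hat\tau_{of}$ either equals $\hat\tau_u$ or satisfies
$$|\hat\tau_{of}(A)-\hat\tau_u(A)|=\frac{\hat\sigma_A^2|\hat b_A|}{\hat\sigma_A^2+\hat b_A^2}\le\frac{\hat\sigma_A}{2}.\tag{3}$$
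We take this way of controlling the plug-in weight from Oberst et al. (2022). The fused split $\hat\theta_{of}$ minimizes
$$\sum_{A\in\theta}(1-\hat w_A)\hat\sigma_A^2\tag{4}$$
over splits with $n_A\geq2$. Criteria (1) and (4) are criteria (7) and (9) of Gu et al. (2023).

## 3 Formulation

Let $M(\theta)$ and $M_{of}(\theta)$ be the total MSEs of the conventional and fused estimators over the children of $\theta$. Let $\theta^*$ and $\theta_{of}^*$ be their minimizers. Part (i) of the original theorem asserts that
$$\frac{M_{of}(\theta)}{M(\theta)}-1\le-\frac{\sigma_{\min}^2}{\sigma_{\min}^2+nb_{\max}^2},\tag{5}$$
where $\sigma_{\min}^2$ is a lower bound on a conditional variance of $Z$. Part (ii) asserts that, with probability at least $1-C_1e^{-t}$,
$$M(\hat\theta)-M(\theta^*)\le C_2\,\frac{t+\log(pn)\log^4n}{n},\tag{6}$$
$$M_{of}(\hat\theta_{of})-M_{of}(\theta^*_{of})\le C_3\,\{t+\log(pn)\log^4n\}\Big(\frac1m+\frac1n\Big).\tag{7}$$

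The statement gives no formula for $M$. If the MSE of a child is its estimation error, then (2) gives
$$M(\theta)=\sum_{A\in\theta}\rho_A\frac{v_A}{n_A},\qquad M_{of}(\theta)=\sum_{A\in\theta}\rho_A(1-w_A)\frac{v_A}{n_A},\tag{8}$$
for some positive weights $\rho_A$. At a selected split, (8) is the error on fresh data with the same child sizes. We treat three readings.

- **(U) Unweighted error:** (8) with $\rho_A=1$. This is the quantity that criterion (4) estimates.
- **(W) Weighted error:** (8) with $\rho_A=n_A/n$. This is the average error over the trial units in the node.
- **(P) Prediction risk:** $\mathbb E_P\{Z-\hat f_\theta(\boldsymbol X)\}^2$ on a new trial pair, where $\hat f_\theta$ equals $\hat\tau_u(A)$, respectively $\hat\tau_{of}(A)$, on each child $A$.

**Comment** The original proof of part (i) uses the estimation error (2), whereas that of part (ii) switches to (P). Reading (W) is our way of reconciling them. It keeps the child errors of the first part and weights the children by size, as the second part does.

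## 4 Theoretical guarantee

**Assumption 2.** *(i) $K=\mathbb E_P\exp(\lambda Z^2)<\infty$ for some $\lambda>0$. (ii) $\operatorname{Var}_P(Z\mid \boldsymbol X)\ge\sigma_{\min}^2>0$.*

Condition (i) is the original moment condition, restricted to the trial and to the node. Gu et al. (2023) print condition (ii) for the observational population, but their proof applies it to the trial variance.

**Theorem 1** (MSE guarantee)**.** *Let Assumptions 1–2 hold, and adopt reading (W) or (U).*

*(i) Every split satisfies*
$$\frac{M_{of}(\theta)}{M(\theta)}-1\le-\frac{\sigma_{\min}^2}{\sigma_{\min}^2+\max_{A\in\theta}n_As_A}.\tag{9}$$
*In particular, (5) holds whenever both children satisfy*
$$|b_A|\le b_{\max}\qquad\text{and}\qquad n_A\sigma_b^2(A)\le(n-n_A)b_{\max}^2.\tag{10}$$

*(ii) Put $\nu(\theta)=n$ under (W) and $\nu(\theta)=\min_{A\in\theta}n_A$ under (U). For every $t>0$, with probability at least $1-2e^{-t}$, all splits simultaneously satisfy*
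$$0\le M_{of}(\theta)\le M(\theta)\le\frac{2\{t+\log(Kpn)\}}{\lambda\,\nu(\theta)}.\tag{11}$$
*Consequently, (6) and (7) hold under (W). They hold under (U) if the criteria are minimized over splits with $\min_An_A\ge\alpha n$, for a fixed $\alpha>0$. One may take $C_1=2$, and $C_2,C_3$ depend only on $\lambda$, $K$ and, under (U), $\alpha$. Inequality (7) remains true when $M_{of}$ is the MSE of the plug-in estimator.*

The proof is in Appendix A. The original argument for (5) also relies on (10), since it bounds $|b_A|$ by $b_{\max}$ and treats $\sigma_b^2(A)$ as zero. The first condition in (10) holds when both studies have the same covariate law. The second holds when $b_{\max}>0$ and $m_A$ is large enough. Part (ii) uses neither (10) nor Assumption 2(ii). The balance condition under (U) is the usual one for causal forests (Wager and Athey, 2018).

The proof is short because, under (W), the size of a child cancels against the variance of its mean, leaving $M(\theta)=n^{-1}\sum_Av_A$. The same cancellation underlies the honest criterion of Athey and Imbens (2016). It therefore suffices to bound $v_A$, and no empirical criterion has to be compared with its expectation.

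Reading (P) also includes approximation error. Call a function a *stump* if it is constant on each side of some cut $(q,c)$. Let $\|\cdot\|$ be the $L^2(P)$ norm, and let $d=\inf_g\|g-\tau\|$, the infimum being over stumps.

**Theorem 2** (Prediction risk)**.** *Let Assumptions 1 and 2(i) hold. Let $\hat f$ be the stump with split $\hat\theta$ and values $\hat\tau_u$ or $\hat\tau_{of}$, or the trial mean if no split exists. For $t>0$ put*
$$\delta^2=\frac{\{t+\log(Kn)\}\{t+\log(32pn)\}}{\lambda n}.$$
*With probability at least $1-2e^{-t}$, we have $\|\hat f-\tau\|\le d+23\delta$. On this event, the prediction risk of $\hat f$ exceeds that of any stump by at most $46d\delta+529\delta^2$.*

For fixed $t$, the rate in (6) thus survives under (P) when $d=O(\delta)$. The form of this bound is not new. Xu et al. (2026, Theorem 3.1) prove it for least squares trees of any size, with one logarithm fewer, assuming a bounded regression function and conditionally sub-Gaussian noise. Appendix B gives a direct proof for one split that needs only Assumption 2(i) and allows fused leaf values.

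## 5 Counterexamples

We specify only the laws $P$ and $P_O$ of $(\boldsymbol X,Z)$, because any such pair is compatible with Assumption 1. Indeed, let $D$ be an independent fair coin. In the trial, put $Y(1)=Z/2=-Y(0)$. In the observational study, put $Y=(2D-1)Z/2$ and define the unobserved outcome by $Y(1)-Y(0)=\tau(\boldsymbol X)$. All noise terms below are independent of $\boldsymbol X$.

### 5.1 The conditions in part (i)

Let $p=1$, with $X$ uniform on $[-1,1]$ unless stated otherwise. When $b_{\max}=0$, inequality (5) says that $M_{of}(\theta)=0$.

*Observational variance.* Take $Z\sim N(0,1)$ in both studies. Then $b_{\max}=0$, but $M_{of}>0$ for every finite $m$. So the printed theorem fails under all three readings.

*Covariate shift.* Take $Z=X+N(0,1)$ in both studies, and give $X$ the density $(1+x)/2$ under $P_O$. Again $b_{\max}=0$, but the child $(0,1]$ has $b_A=5/9-1/2\ne0$. So (5) fails even if $\sigma_b^2$ is treated as zero.

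*The variance bound.* Take $Z\sim N(0,\eta)$ under $P$ and $Z\sim N(1,2)$ under $P_O$. The printed assumption allows $\sigma_{\min}=1$, and $b_{\max}=1$. Since $w_A\le\eta$, inequality (5) fails for $\eta<1/(n+1)$, even if $\sigma_b^2$ is treated as zero.

### 5.2 Unweighted error without balance

The next example is an instance of the end-cut phenomenon (Breiman et al., 1984; Cattaneo et al., 2025). Let $p=1$ and $m=n$, with $n$ large and $X$ uniform. Let $Z$ be independent of $X$, uniform on $\{-1,1\}$ under $P$ and on $\{2,4\}$ under $P_O$.

Order the trial sample by $X$ and put $k=\lceil\log^3n\rceil$. Let $E$ be the event that the first $k$ outcomes equal $1$ and that, for all $r$, any $r$ consecutive later outcomes have a sum of absolute value at most $\sqrt r\log n$. Hoeffding's inequality gives
$$\Pr(E)\ge2^{-k}\big(1-2n^2e^{-(\log n)^2/2}\big)\ge2^{-k-1}.$$

Here criterion (1) equals $n-\sum_An_A\hat\tau_u(A)^2$. Also $\hat\sigma_A^2=\{1-\hat\tau_u(A)^2\}/(n_A-1)$, and $\hat w_A\le\hat\sigma_A^2$ because $|\hat b_A|\ge1$. On $E$, a child with $n_A\ge\sqrt n$ satisfies $n_A\hat\tau_u(A)^2\le4\log^2n$. Hence, on $E$:

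- If both children have at least $\sqrt n$ trial points, then (1) is at least $n-8\log^2n$ and (4) is at least $\{4-o(1)\}/n$.
- For the split just after the $k$-th point, (1) is at most $n-k$ and (4) is at most $1/(n-k-1)$.

Both criteria therefore select a split with a child of size below $\sqrt n$. As $v_A=1$ and $s_A\geq9$, such a split has $M\ge M_{of}\ge0.9/\sqrt n$ under (U). The median split has $M_{of}\le M\le5/n$. Taking $t=\log^4n$, so that $C_1e^{-t}<\Pr(E)$, contradicts both (6) and (7).

### 5.3 Prediction risk

*Failure of (6).* Let $X$ be uniform on $[-1,1]$ and $Z=X+N(0,1)$. The best stump with threshold $c\in(-1,1)$ has risk $13/12+c^2/4$. The fitted stump with threshold $0$ has risk $13/12+O_p(1/n)$. Hence the selected threshold $\hat c$ satisfies
$$M(\hat\theta)-M(\theta^*)\ge\hat c^{\,2}/4-O_p(1/n).$$
For this model, Theorem 2.1 of Banerjee and McKeague (2007) states that $n^{1/3}\hat c$ converges in law to the maximizer of $\mathbb W(u)/\sqrt2-u^2/8$, where $\mathbb W$ is a two-sided standard Brownian motion. This limit is a scaled Chernoff variable and has no atom at zero. The excess risk is therefore at least of order $n^{-2/3}$, contradicting (6) at $t=\log n$.

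*Failure of (7).* Let $X_1,X_2$ be independent Bernoulli variables with means $1/2$ and $1/10$. Take $Z=X_2+N(0,1)$ under $P$ and $Z=X_2+N(1,1)$ under $P_O$, with $m=n\to\infty$. All plug-in weights tend to zero. So $n$ times criterion (4) tends to $4.36$ for the split on $X_1$, and to $10+10/9$ for the split on $X_2$. The criterion eventually selects $X_1$, and its excess risk tends to $\operatorname{Var}(X_2)=0.09$, although $d=0$.

*No other criterion attains the rate uniformly.* We use Le Cam's two-point method; see Mendelson (2008) for related lower bounds. Let $\boldsymbol X$ be uniform on $\{-1,1\}^2$ and $Z=X_1+X_2+N(0,1)$. Any rule selects one coordinate, say the second, with probability at least $1/2$. Now raise the coefficient of $X_1$ to $1+1/(2\sqrt n)$, keeping $P_O$ fixed. The Kullback–Leibler divergence between the two sample laws is $1/8$. By Pinsker's inequality, the rule still selects the second coordinate with probability at least $1/4$. It then loses at least $n^{-1/2}-O_p(1/n)$. Since $d=1$ here, the term $d\delta$ in Theorem 2 has the right order in $n$, up to logarithms.

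**Comment** The original proof breaks at its display (16), which claims that a truncated population risk and *twice* its empirical version differ by nearly $1/n$. The two risks converge to the same positive number, so this difference does not tend to zero.

## 6 Discussion

For the estimation error, the guarantee for FAST follows from the shrinkage identity (2) and a bound on the variance within a child. The proof also shows the limits of the guarantee. Bound (11) holds for every split, so part (ii) does not favor one criterion over another. The gain from fusion comes from part (i), which concerns the oracle weights. For prediction, the conventional criterion satisfies Theorem 2, while criterion (4) can select an irrelevant covariate. It would be useful to know whether adding an estimate of the approximation error to (4) gives a provable gain in prediction risk.

# APPENDIX

## A Proof of Theorem 1

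**(i).** The law of total variance gives $v_A\ge\sigma_{\min}^2$. Hence, by (2),
$$w_A\ge\frac{\sigma_{\min}^2}{\sigma_{\min}^2+n_As_A}.$$
By (8), $1-M_{of}(\theta)/M(\theta)$ is a weighted average of the two $w_A$, which proves (9). Under (10) we have $n_As_A\le nb_{\max}^2$, which proves (5).

**(ii).** *Step 1 (A child containing a trial point is not too small).* Put $F_q(c)=P(X_q\le c)$ and $G_q(c)=P(X_q\ge c)$. By the probability integral transform, each of the $2pn$ variables $F_q(X_{iq})$ and $G_q(X_{iq})$ is at most $u$ with probability at most $u$. This holds with or without atoms. So with probability at least $1-2e^{-t}$, all of them exceed $e^{-t}/(pn)$.

For a split on coordinate $q$, a left child containing $\boldsymbol X_i$ has mass at least $F_q(X_{iq})$. A right child containing $\boldsymbol X_i$ has mass at least $G_q(X_{iq})$. On the event above, every child of every split therefore has $P(A)>e^{-t}/(pn)$.

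*Step 2 (Such a child has small variance).* We use Jensen's inequality as in the standard sub-Gaussian maximal inequality (Boucheron et al., 2013, Section 2.5):
$$e^{\lambda v_A}\le e^{\lambda\mathbb E_P(Z^2\mid \boldsymbol X\in A)}\le\mathbb E_P\big(e^{\lambda Z^2}\mid \boldsymbol X\in A\big)\le\frac K{P(A)}\le Kpn\,e^t.$$
Thus $v_A\le\{t+\log(Kpn)\}/\lambda$. Since $\rho_A/n_A\le1/\nu(\theta)$ and $0\le w_A\le1$, (8) gives (11).

*Step 3 (Conclusion).* Apply (11) at $\hat\theta$ and $\hat\theta_{of}$, and drop the nonnegative oracle terms. For $n\ge2$, we have $\log(Kpn)\le C\log(pn)\log^4n$ with $C$ depending only on $K$. This gives (6) and (7).

For the plug-in estimator, (3), Minkowski's inequality and $\mathbb E(\hat\sigma_A^2\mid n_A)=v_A/n_A$ bound the MSE on $A$ by $(3/2)^2v_A/n_A$. Its total is thus at most $9M(\theta)/4$, and (7) follows in the same way. ∎

## B Proof of Theorem 2

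We use the standard basic inequality for least squares. Write $Ph$ and $P_nh$ for the population and sample means of a function $h$. Put
$$B^2=\frac{t+\log(Kn)}{\lambda},\qquad y=t+\log(32pn),\qquad\varepsilon^2=\frac{2y}n,$$
so that $B\varepsilon=\sqrt2\,\delta$.

*Step 1 (Clipping).* Let $Z'$ be $Z$ clipped to $[-B,B]$, and let $\tau'=\mathbb E_P(Z'\mid \boldsymbol X)$. By Markov's inequality, $Z_i'=Z_i$ for all $i$ with probability at least $1-nKe^{-\lambda B^2}=1-e^{-t}$. We work on this event. Moreover,
$$\|\tau-\tau'\|^2\le P(Z^2-B^2)_+\le\frac{Ke^{-\lambda B^2}}\lambda\le\frac1{\lambda n}\le\delta^2.$$
Fix a nonrandom stump within $d+\delta$ of $\tau$, clip it to $[-B,B]$, and call the result $g$. Since $|\tau'|\le B$, we have $r_0:=\|g-\tau'\|\le d+2\delta$. Put $r=\|\hat f-\tau'\|$.

*Step 2 (Basic inequality).* With values $\hat\tau_u$, the function $\hat f$ minimizes the residual sum of squares among all stumps. If $n_A\geq2$, then $\hat\sigma_A^2\le B^2/(n_A-1)$. So by (3), passing to the values $\hat\tau_{of}$ moves each value by at most $B/2$, and it raises the residual sum by
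$$\sum_An_A\{\hat\tau_{of}(A)-\hat\tau_u(A)\}^2\le B^2.$$
In either case $|\hat f|\le3B/2$, and the loss difference
$$\ell=(Z'-\hat f)^2-(Z'-g)^2=(\hat f-g)(\hat f+g-2Z')$$
satisfies $P_n\ell\le B^2/n\le B^2\varepsilon^2$. Since $P\ell=r^2-r_0^2$,
$$r^2-r_0^2\le(P-P_n)\ell+B^2\varepsilon^2.\tag{12}$$

*Step 3 (Four cells).* Let $W_\pm=(B\pm Z')/(2B)\in[0,1]$. Apply Lemma 1 to the four functions $W_\pm\mathbf 1_G$, where $G$ is either side of the cut of $g$. The total failure probability is at most $32pne^{-y}=e^{-t}$.

The cuts of $\hat f$ and $g$ form at most four cells. On each cell $R$, the functions $\hat f-g$ and $\hat f+g$ are constants $h_R$ and $a_R$, both at most $5B/2$ in absolute value. Furthermore,
$$a_R-2Z'=(a_R-2B)W_++(a_R+2B)W_-,\qquad|a_R-2B|+|a_R+2B|\le5B.$$
Lemma 1 and the Cauchy–Schwarz inequality give
$$(P-P_n)\ell\le5B\sum_R|h_R|\big\{\varepsilon\sqrt{P(R)}+\varepsilon^2\big\}\le10B\varepsilon\|\hat f-g\|+50B^2\varepsilon^2.$$
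As $\|\hat f-g\|\le r+r_0$, (12) becomes
$$r^2-r_0^2\le10B\varepsilon(r+r_0)+51B^2\varepsilon^2.$$
If $r-r_0>14B\varepsilon$, dividing by $r+r_0$ gives $r-r_0\le(10+51/14)B\varepsilon<14B\varepsilon$, a contradiction. Hence $r\le r_0+20\delta$, and
$$\|\hat f-\tau\|\le r+\delta\le d+23\delta.$$
The last claim follows by squaring, because the prediction risk of any $f$ is $\|f-\tau\|^2$ plus a constant. ∎

## C Supporting lemma

The following lemma is used only for Theorem 2. Its proof is the quantile bracketing familiar from the Glivenko–Cantelli theorem.

**Lemma 1.** *Let $W$ be a fixed function of $(\boldsymbol X,Z)$ with values in $[0,1]$. Let $y\ge2$ and $\varepsilon^2=2y/n$. With probability at least $1-8pne^{-y}$, every set $H$ of the form $\{x_q\le c\}$ or $\{x_q>c\}$ satisfies*
$$|(P_n-P)(W\mathbf 1_H)|\le\varepsilon\sqrt{P(W\mathbf 1_H)}+\varepsilon^2.$$

*Proof.* For each $q$, let $\xi_k$ be the $k/n$-quantile of $X_q$ for $0<k<n$, with $\xi_0=-\infty$ and $\xi_n=\infty$. If $\xi_k\le c<\xi_{k+1}$, then
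$$\{x_q\le\xi_k\}\subset\{x_q\le c\}\subset\{x_q<\xi_{k+1}\},$$
and the masses of the first and last sets differ by at most $1/n$. Including complements, we obtain at most $4pn$ fixed sets that bracket every $H$ in this way.

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that a fixed $[0,1]$-valued function $V$ satisfies
$$|(P_n-P)V|\le\sqrt{\frac{2y\,PV}{n}}+\frac{y}{3n}$$
with probability at least $1-2e^{-y}$. Apply this to $V=W\mathbf 1_G$ for every bracketing set $G$. Since $0\le W\le1$, comparing $H$ with its two brackets gives
$$|(P_n-P)(W\mathbf 1_H)|\le\varepsilon\sqrt{P(W\mathbf 1_H)+1/n}+\frac y{3n}+\frac1n.$$
The claim follows because $\sqrt{2y}+y/3+1\le2y$ for $y\ge2$. ∎
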